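\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,algorithmic}
\usepackage{fullpage}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\RN}{RN}
\newcommand{\hx}{\widehat{x}}
\newcommand{\eps}{\varepsilon}

\title{\bf On the range of validity and the tightness of the bound $(n-1)u$ when computing $x^n$ in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $x^n$ be computed by iterated multiplications in binary, precision-$p$ arithmetic, with rounding to nearest and without underflow or overflow, and let $u=2^{-p}$. The relative error is known to be at most $(n-1)u$ for $n$ up to about $2^{p/2}$. We prove this bound for $n\le 2^{p-1}$ if $p\ge5$, and for $n\le s_0\cdot 2^p$ if $p\ge24$, where $s_0=0.8611\cdots$. This range has the optimal order: for every $p\ge 11$, the bound fails for some $x$ and some $n\le21\cdot2^p$. Under an unproved hypothesis on the binary digits of the roots of $2$, the constant $s_0$ is optimal too. We also show that, for $2\le n\le2^{p-1}$ and $p\to\infty$, the largest error is asymptotic to $(n-1)u$ if and only if $\log n=o(p)$.
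\end{abstract}

\textbf{Keywords:} floating-point arithmetic, rounding error, exponentiation, rotation number \\

\textbf{AMS Subject Classifications:} 65G50, 37E45, 11J71

\section{Introduction}

\subsection{Floating-point arithmetic and rounding errors}

A rounding error bound usually comes with a condition on the size of the problem. To use it well, one needs to know how far that condition can be relaxed, and how close to the bound the actual error can come. We study both questions for integer powers.

Throughout, $u=2^{-p}$ and $M=2^{p-1}$. A nonzero floating-point (FP) number has the form $\pm (Y/M)\cdot2^e$, where $e$ and $Y$ are integers and $M\le Y<2M$. We call $Y/M$ its \emph{significand} and $Y$ its \emph{integral significand}. The exponent $e$ is not bounded, so our upper bounds apply to the IEEE 754 formats only when no underflow or overflow occurs. The function $\RN$ rounds to nearest, with ties to even or with ties to away; all results hold for both choices. It is odd and nondecreasing, $\RN(2t)=2\RN(t)$, and
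\begin{equation}\label{eq:ufp}
|\RN(t)-t|\le u\cdot2^{\lfloor\log_2t\rfloor}\le u\cdot t\qquad(t>0).
\end{equation}

\subsection{Known bounds for powers and products}

We consider the following algorithm, whose result is denoted by $\hx_n$.

\begin{algorithm}[naive-power$(x,n)$]~
\label{alg:power}
\begin{algorithmic}
\STATE $\hx_0\gets1$
\FOR{$k=1$ to $n$}
\STATE $\hx_k\gets\RN(x\cdot\hx_{k-1})$
\ENDFOR
\RETURN $\hx_n$
\end{algorithmic}
\end{algorithm}

Its first multiplication is exact, so the classical analysis~\cite{Hig} bounds the relative error by $(1+u)^{n-1}-1$. Graillat, Lef\`evre and Muller~\cite{GLM} removed the higher-order terms. They proved that
\begin{equation}\label{eq:goal}
|\hx_n-x^n|\le(n-1)\cdot u\cdot|x|^n
\end{equation}
when $p\ge5$ and\footnote{The statement in the arXiv version has $2^{1/2}$ in place of $2^{1/3}$. Its proof and its numerical values use $2^{1/3}$.} $n\le\sqrt{2^{1/3}-1}\cdot2^{p/2}$. They asked whether the bound is tight, and gave numerical evidence for small $n$. The journal version also reports a failure of~\eqref{eq:goal} for a very large exponent ($p=10$, $x=891$, $n=2474$).

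Rump, B\"unger and Jeannerod~\cite{RBJ} then proved that, in radix $2$, the product of any $n$ FP numbers, in any order, has relative error at most $(n-1)u$ provided that $n-1<2^{p/2}$. They also showed that the restriction on $n$ cannot be dropped. To our knowledge, theirs is the widest range in which~\eqref{eq:goal} has been proved.

\subsection{A wider range for powers}

Define
\[
\kappa=\frac1{2\ln2}=0.721347\cdots,
\]
and let $s_0=0.8611\cdots$ be the positive root of $e^{\kappa s}=1+s$. Our main result is the following.

\begin{theorem}\label{thm:main}
The bound~\eqref{eq:goal} holds for all FP numbers $x$ if
\begin{itemize}
\item[(i)] $p\ge5$ and $1\le n\le2^{p-1}$, or
\item[(ii)] $p\ge24$ and $1\le n\le s_0\cdot2^p$.
\end{itemize}
\end{theorem}

The largest admissible exponents compare as follows (values are truncated).
\[
\begin{array}{|r|c|c|c|}
\hline
p&\mbox{\cite{GLM}}&\mbox{\cite{RBJ}}&\mbox{Theorem~\ref{thm:main}}\\
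\hline\hline
24&2088&4096&1.44\cdot10^{7}\\ \hline
53&4.83\cdot10^{7}&9.49\cdot10^{7}&7.75\cdot10^{15}\\ \hline
113&5.19\cdot10^{16}&1.01\cdot10^{17}&8.94\cdot10^{33}\\ \hline
\end{array}
\]

As in~\cite{GLM}, we use the fact that the relative rounding error is smaller when the significand is large. The proof in~\cite{GLM} finds one multiplication with such a gain, and we need a gain in a fixed proportion of them. We get it by viewing $y\mapsto\RN(xy)$ as a monotone map of the circle of significands and comparing it with a rotation, as in Poincar\'e's theory of the rotation number (see~\cite[Chapter~11]{KH}). The facts that we need from that theory are proved below. The constant $\kappa$ appears as the mean of $2^{-t}$ over $[0,1]$.

Section~\ref{sec:prel} contains the lemmas and Section~\ref{sec:proof} the proof of Theorem~\ref{thm:main}. Section~\ref{sec:tight} determines for which $n\le 2^{p-1}$ the bound is asymptotically attained (Theorem~\ref{thm:tight}). Section~\ref{sec:large} shows that the range cannot be extended by more than a constant factor when $p\ge24$ (Theorems~\ref{thm:fail} and~\ref{thm:cond}).

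\section{Preliminary results}\label{sec:prel}

Changing the sign of $x$ or scaling it by a power of $2$ does not affect the relative error, and the cases $x=0$, $x=1$ and $n=1$ are trivial. We therefore assume $1<x<2$ and $n\ge2$.

For a positive FP number $y$, let $f(y)=\RN(xy)$, and let $f^k$ be the $k$th iterate of $f$. The map $f$ is nondecreasing, $f(2y)=2f(y)$, and $\hx_k=f^k(1)$. For an FP number $z\in[1,2)$ and $k\ge1$, define $E_k(z)$ and $\eps_k(z)$ by
\[
E_k(z)=\left\lfloor\log_2\left(xf^{k-1}(z)\right)\right\rfloor,\qquad
f^k(z)=xf^{k-1}(z)+\eps_k(z)\cdot u\cdot2^{E_k(z)}.
\]
Then $|\eps_k(z)|\le1$ by~\eqref{eq:ufp}, and $2^{E_k(z)}\le f^k(z)\le2^{E_k(z)+1}$. Dividing by $x^k$ and summing gives
\begin{equation}\label{eq:telescope}
\frac{f^n(z)}{x^n}-z=u\sum_{k=1}^n\eps_k(z)\frac{2^{E_k(z)}}{x^k}.
\end{equation}
We omit $z$ when $z=1$. Since $E_1=\eps_1=0$, the relative error is
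\begin{equation}\label{eq:rn}
r_n:=\frac{\hx_n}{x^n}-1=u\sum_{k=2}^n\eps_k\frac{2^{E_k}}{x^k}.
\end{equation}

\begin{remark}\label{rem:lower}
As noted in~\cite{GLM}, $r_n\ge(1-u)^{n-1}-1\ge-(n-1)u$. Only the upper bound on $r_n$ needs a proof.
\end{remark}

\begin{lemma}\label{lem:exp}
If $e$ is an integer and $E_j<e$, then $E_{ij}<ie$ for all $i\ge1$.
\end{lemma}

\begin{proof}
We have $x\hx_{j-1}<2^e$, so $\hx_j\le2^e$. Applying $f^l$ gives $\hx_{j+l}\le2^e\hx_l$ for all $l\ge0$. Hence $x\hx_{ij-1}\le2^{(i-1)e}x\hx_{j-1}<2^{ie}$.
\end{proof}

We will compare $E_k$ with $k\rho$, where $\rho=a/q$ is a fraction in lowest terms. Define
\[
w=\frac{2^\rho}x,\qquad b_k=2^{\lfloor k\rho\rfloor-k\rho},\qquad b'_k=2^{\lceil k\rho\rceil-1-k\rho},\qquad Z=\sum_{k=1}^qw^k,
\]
so that $w^q-1=(1-1/w)Z$ and
\begin{equation}\label{eq:compare}
E_k\le k\rho\ \Rightarrow\ \frac{2^{E_k}}{x^k}\le w^kb_k,\qquad\qquad
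E_k<k\rho\ \Rightarrow\ \frac{2^{E_k}}{x^k}\le w^kb'_k.
\end{equation}
Both sequences have period $q$. Over a period, $b_k$ takes once each of the values $2^{-i/q}$, $0\le i<q$, and $b'_k$ takes the same values multiplied by $2^{-1/q}$. Their means are
\[
B=\frac1{2q(1-2^{-1/q})}\qquad\mbox{and}\qquad B'=2^{-1/q}B.
\]

\begin{lemma}\label{lem:sums}
Let $q\ge2$ and $\mu=0.0861$. Then
\begin{equation}\label{eq:B}
B\le\kappa e^{0.347/q},\qquad B'\le\kappa e^{-0.346/q},\qquad B\le\kappa+\frac{0.28}q\le0.862.
\end{equation}
For any real $v\ge1$,
\begin{align}
\sum_{k=2}^nv^kb_k&\le B\Bigl(\sum_{k=2}^nv^k+\mu qv^n\Bigr),\label{eq:abel}\\
\sum_{k=1}^qv^kb_k&\le B\Bigl(\sum_{k=1}^qv^k+\mu q(v^q-1)\Bigr).\label{eq:abelperiod}
\end{align}
Inequality~\eqref{eq:abel} also holds with $b'_k$ and $B'$ in place of $b_k$ and $B$.
\end{lemma}

\begin{proof}
With $t=\ln(2)/(2q)$, we have $B=\kappa e^t\,t/\sinh t\le\kappa e^t$. This gives the first two bounds. The third follows from the convexity of $e^t$, because $2\kappa(2^{1/4}-1)<0.28$.

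A sum of $b_k-B$ over consecutive indices does not change when full periods are removed. If $l<q$ terms remain, it is at most
\[
\sum_{i=0}^{l-1}2^{-i/q}-lB=qB\left(2(1-2^{-l/q})-\frac lq\right)\le\mu qB,
\]
since the maximum of $2(1-2^{-t})-t$ is $2(1-\kappa)+\log_2\kappa=0.08607\cdots$. Writing $T_k=\sum_{l=k}^j(b_l-B)$, we have
\[
\sum_{k=i}^jv^k(b_k-B)=v^iT_i+\sum_{k=i+1}^j(v^k-v^{k-1})T_k.
\]
This is at most $\mu qBv^j$. For $(i,j)=(1,q)$ we have $T_1=0$, and it is at most $\mu qB(v^q-v)$. The same argument applies to $b'_k$.
\end{proof}

We will use the function $H(t)=(e^t-1)/t=\int_0^1e^{ty}\,dy$. For $t\ge0$, its logarithmic derivative lies in $[1/2,1]$. The mean of a convex function over the points $1,\ldots,n-1$ is at most its mean over $[0,n]$, so
\begin{equation}\label{eq:H}
\sum_{k=2}^nw^k\le(n-1)\,w\,H(n\ln w).
\end{equation}

The next lemma will be used to bound $w$.

\begin{lemma}\label{lem:first}
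If $E_q=a$ and $w>1$, then $q\ge3$, $w^q-1\le r_{q-1}$, and
\[
\sum_{k=2}^{q-1}w^kb_k\le\Bigl(B-\frac3{2q}\Bigr)Z+\mu qB(w^q-1).
\]
\end{lemma}

\begin{proof}
From $2^a\le x\hx_{q-1}$ we get $w^q\le1+r_{q-1}$. As $r_0=r_1=0$, this forces $q\ge3$. Now remove the terms $k=1$ and $k=q$ from~\eqref{eq:abelperiod}. Their sum is at least $w/2+w^q\ge\frac34(w+w^q)$, which is at least $3Z/(2q)$ by convexity.
\end{proof}

The last lemma is only needed for part (ii) of Theorem~\ref{thm:main}. It says that many distinct significands cannot all produce a nearly maximal upward error.

\begin{lemma}\label{lem:deficit}
Assume $p\ge24$. Let $z\in[1,2)$ be an FP number, and let $I$ be a set of $l$ consecutive positive integers such that the numbers $f^{k-1}(z)$, $k\in I$, have distinct significands. Then
\[
\Gamma:=\sum_{k\in I}\bigl(1-\eps_k(z)\bigr)\ge\frac{l^2u}3-\frac1{30}.
\]
\end{lemma}

\begin{proof}
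If $l<50p$, the right-hand side is negative. We assume $l\ge50p$ and prove that $M\Gamma\ge l^2/6$, which suffices. Write $x=X/D$ with $X$ odd. Then $D$ is a power of $2$ with $2\le D\le M$. Let $g=M/D$, and let $\nu$ be the number of $k\in I$ with $\eps_k(z)<1$.

\emph{Steps with $\eps<1$.} The value $\eps=\eps_k(z)$ only depends on the integral significand $Y$ of $f^{k-1}(z)$.
\begin{itemize}
\item If $xY<2M$, then $xY+\eps/2$ is an integer. So $1-\eps$ is a multiple of $2/D$, and it determines $Y$ modulo $D$.
\item If $xY\ge2M$, then $xY+\eps$ is an even integer. So $1-\eps$ is a multiple of $1/D$, and it determines $Y$ modulo $2D$.
\end{itemize}
These two ranges of $Y$ are intervals of $M_1$ and $M_2$ integers, with $M_1+M_2=M$. For an integer $j\ge0$, the number of $Y$ with $0<1-\eps\le j/D$ is therefore at most
\[
\frac j2\left(\left\lceil\frac{M_1}D\right\rceil+2\left\lceil\frac{M_2}{2D}\right\rceil\right)\le\frac{j(g+2)}2.
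\]
Hence $D\Gamma\ge\sum_{j\ge0}\max\{0,\nu-j(g+2)/2\}$. The trapezoidal rule overestimates the integral of a convex function, so this sum is at least $\nu^2/(g+2)+\nu/2$. That is,
\begin{equation}\label{eq:nonties}
M\Gamma\ge\frac g{g+2}\,\nu^2+\frac{g\nu}2.
\end{equation}

\emph{Steps with $\eps=1$.} Fix $h\ge1$, and let us count the FP numbers $y\in[1,2)$ with $\eps_1(y)=\cdots=\eps_h(y)=1$. Each function $E_i(y)$ is nondecreasing and takes at most two values. So $[1,2)$ splits into at most $h+1$ intervals on which $E_1(y),\ldots,E_h(y)$ are constant. If $y$ and $y'$ are counted and lie in the same interval, their rounding errors are equal, and $f^h(y')-f^h(y)=x^h(y'-y)$. The left-hand side is a multiple of $1/M$, so $D^h$ divides $M(y'-y)$. The count is thus at most $M/D^h+h+1$.

On the other hand, at least $l-h+1-h\nu$ indices of $I$ start a run of $h$ steps with $\eps=1$, and they correspond to distinct significands. With $\nu'=\nu+2$, we obtain
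\begin{equation}\label{eq:ties}
l\le h\nu'+\frac g{2^{h-1}}\qquad\mbox{for all }h\ge1.
\end{equation}

\emph{Conclusion.} If $g\le32$, then $h=1$ gives $\nu\ge l-34\ge0.9\,l$, and~\eqref{eq:nonties} gives $M\Gamma\ge\nu^2/3\ge l^2/6$.

If $g\ge64$, take $h=p-1$. As $g\le2^{p-2}$, we get $\nu'\ge50$, hence $\nu\ge0.96\,\nu'$. Then~\eqref{eq:nonties} gives
\[
M\Gamma\ge\frac{64}{66}\cdot0.96^2\left(\nu'^2+\frac{g\nu'}2\right)\ge\frac89\left(\nu'^2+\frac{g\nu'}2\right).
\]
It remains to show that $g/\nu'\ge3L^2/8-2$, where $L=l/\nu'$, for the last bracket is then at least $3l^2/16$. This is clear if $L\le2$. If $j\le L\le j+1$ for an integer $j\ge2$, then~\eqref{eq:ties} with $h=j-1$ gives $g/\nu'\ge2^{j-2}(L-j+1)$. This affine function of $L$ is at least the convex function $3L^2/8-2$ at both endpoints, because $2^{i-2}\ge3i^2/8-2$ for all integers $i\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

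The proof has two parts, which differ in the choice of $\rho$:
\begin{itemize}
\item if $n\le M$, we take the smallest $\rho$ such that $E_k\le k\rho$ for all $k\le n$;
\item if $n>M$, a significand has been repeated, and we take for $\rho$ the rotation number of $f$.
\end{itemize}
In both cases $E_k\le k\rho$ for $k\le n$. If $w\le1$, then~\eqref{eq:rn} and~\eqref{eq:compare} give $r_n\le(n-1)u$ at once, so the work is in the case $w>1$.

\subsection{First case: if $n\le2^{p-1}$ and $p\ge5$}\label{sec:firstcase}

Let $\rho=\max_{1\le k\le n}E_k/k$. Let $q$ be the smallest index attaining the maximum, and $a=E_q$. The fraction $a/q$ is in lowest terms. Indeed, if $a=ia'$ and $q=iq'$ with $i\ge2$, then $E_{q'}<a'$, and Lemma~\ref{lem:exp} gives $E_q<a$. By~\eqref{eq:rn} and~\eqref{eq:compare},
\begin{equation}\label{eq:S}
|r_n|\le uS,\qquad\mbox{where}\quad S=\sum_{k=2}^nw^kb_k.
\end{equation}
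Assume $w>1$. By Lemma~\ref{lem:first}, $3\le q\le n$. Recall that $u\le1/32$ and $nu\le1/2$.

Suppose first that $n=q\le8$. Then $w^q\le1+r_{q-1}\le e^{(q-2)u}\le e^{(q-2)/(4q)}$. Since $2^{-t}\le1-t/2$ on $[0,1]$,
\[
S\le w^q\sum_{i=0}^{q-2}\Bigl(1-\frac i{2q}\Bigr)=(q-1)\,w^q\Bigl(1-\frac{q-2}{4q}\Bigr)\le n-1.
\]

Now suppose that $q\le n-1$ or $q\ge9$. Lemma~\ref{lem:first} and $r_{q-1}\le u\sum_{k=2}^{q-1}w^kb_k$ give, after division by $Z$,
\[
\Bigl(1-\frac1w\Bigr)(1-\mu qBu)\le u\Bigl(B-\frac3{2q}\Bigr)\le u\Bigl(\kappa-\frac{1.22}q\Bigr).
\]
Here $\mu qBu\le\mu(\kappa/2+0.28/32)<0.032$. So $A=1-1/w$ satisfies $A\le u(\kappa-1.22/q)/0.968<0.0233$. From $\ln w\le A/(1-A)$ we get $\ln w\le u(0.764-1.29/q)$, and therefore
\[
\ln w\le0.024-\frac{0.04}q,\qquad n\ln w\le0.382-\frac{0.645}q.
\]
By~\eqref{eq:abel} and~\eqref{eq:H},
\[
\frac S{n-1}\le BwH(n\ln w)+\mu Bw^n\frac q{n-1}.
\]
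We bound the two terms with~\eqref{eq:B}.
\begin{itemize}
\item The first is at most $\kappa\,e^{0.024}H(0.382)\,e^{(0.347-0.04-0.322)/q}$, and $\kappa\,e^{0.024}H(0.382)=0.8998\cdots$. So it is less than $0.9$.
\item The second is at most $0.0911\cdot e^{-0.29/q}\,q/(n-1)$. If $q\le n-1$, this is less than $0.0911$. If $q=n\ge9$, it decreases with $q$, and is less than $0.0993$ at $q=9$.
\end{itemize}
Thus
\begin{equation}\label{eq:margin}
S\le0.9993\cdot(n-1),
\end{equation}
which completes the proof of part (i).

\subsection{Second case: if $2^{p-1}<n\le s_0\cdot2^p$ and $p\ge24$}

\paragraph{The rotation number.}
Let $q$ be the smallest positive integer such that $\hx_{i+q}=2^a\hx_i$ for some $i\ge0$ and some integer $a$. There are only $M$ significands, so $q\le M$. By minimality, any $q$ consecutive terms of $(\hx_k)$ have distinct significands.

We have $q\ge2$, because $y<f(y)<2y$ for all FP numbers $y\in[1,2)$. Indeed, $xy\ge y+2u$; $f(1)=x$; and for $y>1$, $xy$ is below $2y-2u$, which is the midpoint of $2y$ and its predecessor.

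Let $\rho=a/q$. Then $k^{-1}\log_2\hx_k\to\rho$. By monotonicity and scaling, $k^{-1}\log_2f^k(y)\to\rho$ for every positive FP number $y$. An inequality between $f^k(y)$ and $2^ey$, with $e$ an integer, can be iterated. Hence
\begin{equation}\label{eq:rot}
f^k(y)\ge2^ey\ \Rightarrow\ e\le k\rho,\qquad\qquad f^k(y)\le2^ey\ \Rightarrow\ e\ge k\rho.
\end{equation}
The fraction $a/q$ is in lowest terms. Indeed, if $a=ja'$ and $q=jq'$, the sequence $2^{-la'}\hx_{i+lq'}$, $l\ge0$, is monotone and takes the same value at $l=0$ and $l=j$. It is then constant, and $q'=q$.

Taking $y=1$ in~\eqref{eq:rot}, we get $E_k\le k\rho\le E_k+1$ for all $k$. Assume $w>1$. For every FP number $z\in[1,2)$ we have $E_k(z)\ge E_k$, so that $2^{E_k(z)}/x^k\ge w^k/2\ge1/2$. Consequently,
\begin{equation}\label{eq:gain}
\eps_k(z)\frac{2^{E_k(z)}}{x^k}\le\frac{2^{E_k(z)}}{x^k}-\frac{1-\eps_k(z)}2.
\end{equation}

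\paragraph{A bound on $w$.}
From $2^a\hx_i=\hx_{i+q}\le x^q(1+u)^q\hx_i$ we get $w\le1+u$. As $qu\le1/2$, it follows that $w^q-1\le1.3\,qu$ and $\mu qB(w^q-1)\le0.1\,q^2u$. We distinguish two possibilities.

\begin{itemize}
\item[(A)] $E_q=a$. Apply Lemma~\ref{lem:first}, then \eqref{eq:rn}, \eqref{eq:gain}, \eqref{eq:compare}, and Lemma~\ref{lem:deficit} with $I=\{2,\ldots,q-1\}$:
\[
\Bigl(1-\frac1w\Bigr)Z\le r_{q-1}\le u\left[\Bigl(B-\frac3{2q}\Bigr)Z+0.1\,q^2u-\frac{(q-2)^2u}6+\frac1{60}\right].
\]
Since $0.1\,q^2-(q-2)^2/6\le1$ and $Z\ge q$, we obtain $1-1/w\le u(\kappa-1.2/q)$.

\item[(B)] $E_q<a$. By Lemma~\ref{lem:exp}, $E_k<k\rho$ when $q$ divides $k$. This also holds for the other $k$, since $k\rho$ is then not an integer. Let $z$ be the smallest significand of the numbers $\hx_k$, $k\ge i$. Then $f^q(z)=2^az$. Every $f^k(z)$ has a significand at least $z$, so $f^k(z)\ge2^{E_k(z)}z$. By~\eqref{eq:rot}, $E_k(z)\le k\rho$, that is, $2^{E_k(z)}/x^k\le w^kb_k$. Apply \eqref{eq:telescope}, \eqref{eq:gain}, \eqref{eq:abelperiod}, and Lemma~\ref{lem:deficit} with $I=\{1,\ldots,q\}$:
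\[
\Bigl(1-\frac1w\Bigr)Z\le z(w^q-1)\le u\left[BZ+0.1\,q^2u-\frac{q^2u}6+\frac1{60}\right].
\]
We obtain $1-1/w\le u(\kappa+0.3/q)$.
\end{itemize}
Since $\ln w\le w-1\le(1-1/w)+u^2$, we have $0<\ln w\le cu$, where we define
\[
(c,C)=\Bigl(\kappa-\frac{1.2}q+u,\ B\Bigr)\mbox{ in case (A)},\qquad
(c,C)=\Bigl(\kappa+\frac{0.3}q+u,\ B'\Bigr)\mbox{ in case (B)}.
\]

\paragraph{A bound on $r_n$.}
Let $m=n-1$, $s=nu\in[1/2,s_0]$ and $\tau=qu\le1/2$. Since $m\ge M\ge q$, we can write $m=jq+l$ with $j\ge1$ and $0\le l<q$. Cut $\{2,\ldots,n\}$ into $j$ blocks of length $q$ and one block of length $l$. We have $l(q-l)\le(3-2\sqrt2)\,q(q+l)\le0.172\,qm$, so that $jq^2+l^2=qm-l(q-l)\ge0.828\,qm$. Also, $j+1\le2m/q$. Applying Lemma~\ref{lem:deficit} to each block gives
\[
\frac1{2m}\sum_{k=2}^n(1-\eps_k)\ge0.138\,\tau-\frac1{30q}.
\]
We insert this and~\eqref{eq:gain} in~\eqref{eq:rn}. We then use \eqref{eq:compare} and~\eqref{eq:abel}, with $b_k$ in case (A) and $b'_k$ in case (B), and finally~\eqref{eq:H}. As $w\le1+u$ and $n/m\le1+2u$, we obtain
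\begin{equation}\label{eq:final}
\frac{r_n}{mu}\le(1+2u)\,G(s)-0.138\,\tau+\frac1{30q},\qquad G(s)=C\left(H(cs)+\mu\tau\frac{e^{cs}}s\right).
\end{equation}

We must show that the right-hand side of~\eqref{eq:final} is at most $1$. With the other quantities fixed, $sG(s)$ is a convex function of $s$. It therefore suffices to check $s=1/2$ and $s=s_0$. Let
\[
G_0(s)=\frac{e^{\kappa s}-1+\kappa\mu\tau e^{\kappa s}}s.
\]
By~\eqref{eq:B} and the bounds on the logarithmic derivative of $H$, the ratio $G(s)/G_0(s)$ is at most $e^{u+(0.347-0.6s)/q}$ in case (A), and at most $e^{u+(0.3s-0.346)/q}$ in case (B).
\begin{itemize}
\item At $s=1/2$, we have $(1+2u)G\le1.025\,G_0$ and $G_0\le0.869+0.179\,\tau$. So the right-hand side of~\eqref{eq:final} is less than $0.94$.
\item At $s=s_0$, we have $G\le e^{u-0.08/q}G_0$ and $G_0=1+\kappa\mu(1+1/s_0)\tau\le1+0.135\,\tau$. Thus
\[
(1+2u)G\le(1+4u)\Bigl(1-\frac{0.07}q\Bigr)(1+0.135\,\tau)\le1+0.135\,\tau-\frac{0.07}q+5u.
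\]
So the right-hand side of~\eqref{eq:final} is at most
\[
1+5u-0.003\,qu-\frac{0.036}q\le1+5u-0.02\sqrt u<1,
\]
by the inequality of arithmetic and geometric means and $u\le2^{-24}$.
\end{itemize}
Hence $r_n\le(n-1)u$. Together with the first case and Remark~\ref{rem:lower}, this proves Theorem~\ref{thm:main}. \qed

\section{When is the bound of Theorem~\ref{thm:main} tight?}\label{sec:tight}

For $n\ge2$, let $R_p(n)$ be the maximum of $|r_n|/((n-1)u)$ over all nonzero FP numbers $x$. By Theorem~\ref{thm:main}, $R_p(n)\le1$ when $p\ge5$ and $n\le2^{p-1}$.

\begin{theorem}\label{thm:tight}
\begin{itemize}
\item[(i)] For each integer $d\ge1$, we have $R_p(n)\ge d/(d+1)-o(1)$ as $p\to\infty$, uniformly for $2\le n\le M^{1/((2d+3)(d+2))}$.
\item[(ii)] For each $\alpha>0$ there is $\eta>0$ such that $R_p(n)\le1-\eta$ whenever $p$ is large enough and $2^{\alpha p}\le n\le2^{p-1}$.
\end{itemize}
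Consequently, if $2\le n_p\le2^{p-1}$, then $R_p(n_p)\to1$ if and only if $\log n_p=o(p)$. In particular, $R_p(n)\to1$ for each fixed $n\ge2$.
\end{theorem}

The proof relates the rounding errors to fractional parts of powers. It then uses nested intervals and finite differences, two classical tools for such fractional parts (see, e.g.,~\cite{Bug}). We write $\|t\|$ for the distance from $t$ to the nearest integer, and $x=1+\theta$, so that $K=M\theta$ is a positive integer.

\begin{lemma}\label{lem:phase}
If $n\theta\le1/4$, then $x^n<2$, $E_1=\cdots=E_n=0$, and
\[
\left\|Kx^j+\frac{\eps_{j+1}}2\right\|\le n\theta\qquad(1\le j<n).
\]
\end{lemma}

\begin{proof}
As $u\le\theta/2$, we have $x^n(1+u)^n\le e^{3/8}<2$, which gives the first two claims. Then $M\hx_{j+1}=M\hx_j+K\hx_j+\eps_{j+1}/2$, so $K\hx_j+\eps_{j+1}/2$ is an integer. By~\eqref{eq:rn}, $|r_j|\le ju$. Hence $K|\hx_j-x^j|\le2Kju=j\theta$.
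\end{proof}

\subsection{Proof of part (i)}

Fix $\beta\in(0,1)$, let $m=n-1$, and define the polynomial $P$ and the real numbers $a_i$ by
\[
P(j)=\frac\beta2\left(1-\Bigl(1-\frac jm\Bigr)^d\right)=-\sum_{i=1}^da_i\binom ji.
\]
Let $\omega=M^{-1/(2d+3)}$ and $g_i(\theta)=M\theta^{i+1}$. We claim that, for large $p$, there is $\theta\in[\omega^2,2\omega^2]$ such that $g_0(\theta)$ is an integer and $\|g_i(\theta)-a_i\|\le\omega$ for $1\le i\le d$.

On $[\omega^2,2\omega^2]$, the function $g_d$ increases by at least $1/\omega\ge2$. Suppose that $g_i$, with $i\ge1$, increases by at least $2$ on some subinterval. That subinterval contains a smaller one on which $g_i$ runs from $a_i+l$ to $a_i+l+\omega$, for some integer $l$. Since $g'_{i-1}/g'_i=i/((i+1)\theta)\ge1/(4\omega^2)$, the function $g_{i-1}$ increases there by at least $1/(4\omega)\ge2$. After $d$ steps we reach an interval on which $g_0$ takes an integer value. This proves the claim.

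For this $\theta$, the number $x=1+\theta$ is an FP number, and $Kx^j=\sum_{i\ge0}\binom jig_i(\theta)$. The assumption on $n$ gives $n^{d+1}\omega\to0$ and $n\theta\to0$. For $j<n$, the terms with $i>d$ add up to at most $2n^{d+1}M(2\omega^2)^{d+2}=2^{d+3}n^{d+1}\omega$. Therefore
\[
\|Kx^j+P(j)\|\le dn^d\omega+2^{d+3}n^{d+1}\omega=o(1).
\]
By Lemma~\ref{lem:phase}, $\|\eps_{j+1}/2-P(j)\|=o(1)$. Since $|\eps_{j+1}|\le1$ and $0\le P(j)\le\beta/2<1/2$, this means that $\eps_{j+1}=2P(j)+o(1)$, uniformly for $1\le j\le m$. Finally, $x^{-k}=1-o(1)$ for $k\le n$, and $\sum_{j=1}^m(1-j/m)^d\le m/(d+1)$. So~\eqref{eq:rn} gives
\[
\frac{r_n}{mu}\ge\beta\cdot\frac d{d+1}-o(1).
\]
As $\beta<1$ is arbitrary, part (i) follows. \qed

\subsection{Proof of part (ii)}

Fix an integer $d\ge\max\{2,2/\alpha\}$ and let $\eta_0=6^{-d}/8$. We take $p$ large, so that $n\ge\max\{9,4d\}$.

Suppose that $E_k\ge1$ for some $k\le n$. Then $q\ge2$ in Section~\ref{sec:firstcase}. If $w>1$, we conclude by~\eqref{eq:S} and~\eqref{eq:margin}. If $w\le1$, then~\eqref{eq:abel} with $v=1$ gives $S\le0.862\,(n-1+\mu n)\le0.95\,(n-1)$, and we conclude by~\eqref{eq:S}.

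We may therefore assume that $E_1=\cdots=E_n=0$, so that $|r_n|\le u\sum_{k=2}^n|\eps_k|x^{-k}$. If $n\theta\ge\eta_0$, then $x^k\ge1+\eta_0/2$ for $k\ge n/2$, and we are done.

There remains the case $n\theta<\eta_0$. Let $\delta_j=1-|\eps_{j+1}|$. It suffices to bound $\sum_{j=1}^{n-1}\delta_j$ from below by a fixed multiple of $n$. By Lemma~\ref{lem:phase},
\begin{equation}\label{eq:half}
\|Kx^j-1/2\|\le\delta_j+\eta_0\qquad(1\le j<n).
\end{equation}
Let $h_1=\lfloor n/(2d)\rfloor$ and $\Delta_h=K(x^h-1)^d$. We have
\begin{equation}\label{eq:diff}
x^j\Delta_h=\sum_{i=0}^d(-1)^{d-i}\binom diKx^{j+ih}.
\end{equation}
Moreover, $\Delta_1\le Mn^{-d}\le1/4$. For $1\le h<h_1$, we have $x^{h+1}-1\le x^{2h}-1\le3(x^h-1)$, so that $\Delta_{h+1}\le3^d\Delta_h$. One of the following must hold.
\begin{itemize}
\item We have $\Delta_h\le1/4$ for all $h\le h_1$. Take $j=0$ in~\eqref{eq:diff}. The term $i=0$ is an integer, and the other coefficients add up to $\pm1$. So~\eqref{eq:half} gives
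\[
\frac14\le\Bigl\|\Delta_h-\frac12\Bigr\|\le2^d\Bigl(\eta_0+\sum_{i=1}^d\delta_{ih}\Bigr).
\]
Hence $\sum_{i=1}^d\delta_{ih}\ge\eta_0$ for each $h=1,\ldots,h_1$.
\item For some $h\le h_1$ we have $3^{-d}/4<\Delta_h\le1/4$. Take $1\le j\le h_1$ in~\eqref{eq:diff}; then $j+dh<n$ and $x^j\Delta_h\le1/2$. The coefficients add up to $0$, so~\eqref{eq:half} gives
\[
\frac{3^{-d}}4\le\|x^j\Delta_h\|\le2^d\Bigl(\eta_0+\sum_{i=0}^d\delta_{j+ih}\Bigr).
\]
Hence $\sum_{i=0}^d\delta_{j+ih}\ge\eta_0$ for each $j=1,\ldots,h_1$.
\end{itemize}
In both cases we have $h_1$ inequalities, in which each $\delta_j$ occurs at most $d+1$ times. Therefore $\sum_{j=1}^{n-1}\delta_j\ge\eta_0h_1/(d+1)$, as required. \qed

\section{What about larger exponents?}\label{sec:large}

Let $N_p$ be the largest $N$ such that~\eqref{eq:goal} holds for all FP numbers $x$ and all $1\le n\le N$.

\begin{theorem}\label{thm:fail}
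If $p\ge11$, then~\eqref{eq:goal} fails for $x=1-2u$ and some $n\le21\cdot2^p$. Hence, for $p\ge24$,
\[
\lfloor s_0\cdot2^p\rfloor\le N_p<21\cdot2^p.
\]
\end{theorem}

\begin{proof}
The FP numbers in $(1/2,1]$ are the $Yu$ with $M<Y\le2M$, and $xY=Y-Y/M$. So one step of Algorithm~\ref{alg:power} decreases $Y$ by $2$ if $Y>3M/2$, by $1$ if $Y<3M/2$, and by $1$ or $2$ if $Y=3M/2$. Starting from $Y=2M$, we reach $Y=M$ after $Q$ steps, where $Q=3M/4$ or $Q=3M/4-1$. By scaling, $\hx_{jQ}=2^{-j}$ for all $j\ge0$. Let $n=56\,Q\le21\cdot2^p$. Since $x\le e^{-1/M}$ and $Q/M\ge0.749$,
\[
\frac{\hx_n}{x^n}\ge e^{56(0.749-\ln2)}>22>1+(n-1)u.\qedhere
\]
\end{proof}

We have not been able to close the gap between $s_0$ and $21$ unconditionally. The next result shows that any increase of $s_0$ would contradict the conjecture, which goes back to Borel~\cite{Bor}, that irrational algebraic numbers are normal. Its hypothesis follows from that conjecture and is unproved.

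\begin{theorem}\label{thm:cond}
Assume that, for infinitely many $q$, the binary expansion of $2^{1/q}$ contains every finite string of bits. Then $\liminf_{p\to\infty}N_p/2^p=s_0$.
\end{theorem}

\begin{proof}
Fix $s>s_0$. Choose $c\in(0,\kappa)$ with $e^{cs}>1+s$, and $\beta<1$ with $\beta\kappa>c$. Then choose $q\ge2$ as in the hypothesis, so large that $\xi=2^{1/q}$ satisfies
\begin{equation}\label{eq:choice}
e^{cs}>\xi(1+s)\qquad\mbox{and}\qquad\beta\sum_{j=1}^{q-1}\xi^{-j}-1>cq.
\end{equation}
This is possible because $q^{-1}\sum_{j=1}^{q-1}2^{-j/q}\to\kappa$. By the hypothesis, there is a sequence of precisions along which the fractional part of $M\xi$ tends to $c\xi/2$. All limits below are taken along that sequence. Let
\[
x=\frac{\lfloor M\xi\rfloor}M=\xi\,(1-cu+o(u)).
\]

Define $d_0=0$ and $d_j=\xi d_{j-1}+(\beta-c\xi^j)/2$ for $1\le j<q$. The numbers $1,\xi,\ldots,\xi^{q-1}$ are linearly independent over $\mathbb{Q}$. By the Kronecker--Weyl theorem~\cite[Chapter~1]{KN}, the points $(Y\xi,\ldots,Y\xi^{q-1})$, $Y=1,2,\ldots$, are therefore uniformly distributed modulo $1$. In particular, for any fixed box and any fixed $t>0$, the interval $[M,(1+t)M]$ contains a $Y$ whose point lies in that box once $M$ is large. So we can find integers $Y_0,\ldots,Y_{q-1}$ with
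\[
M\le Y_0=M(1+o(1)),\qquad Y_j=\xi^jY_0+d_j+o(1).
\]
For $1\le j<q$, it follows that
\[
Y_j-xY_{j-1}=d_j-\xi d_{j-1}+\frac{c\xi^j}2+o(1)=\frac\beta2+o(1).
\]
As $Y_j\sim\xi^jM$ and $1<\xi^j<2$, we have $\RN(xY_{j-1})=Y_j$ for large $p$, with relative error $\beta\xi^{-j}u+o(u)$.

Let $z=Y_0/M$. The $q$th multiplication starting from $z$ has relative error at least $-u$. So, by~\eqref{eq:choice} and for large $p$,
\[
\frac{f^q(z)}z\ge2\left(1+\Bigl(\beta\sum_{j=1}^{q-1}\xi^{-j}-1-cq\Bigr)u+o(u)\right)>2.
\]
Since $1\le z\le x=\hx_1$, monotonicity gives $\hx_{jq+1}\ge2^j$ for all $j\ge0$. Take $j=\lfloor s/(qu)\rfloor$ and $n=jq+1$. Then
\[
\frac{\hx_n}{x^n}\ge\frac1x\Bigl(\frac\xi x\Bigr)^{jq}\longrightarrow\frac{e^{cs}}\xi>1+s\ge1+(n-1)u.
\]
Hence $N_p\le s\cdot2^p$ for infinitely many $p$. The reverse inequality for the $\liminf$ is Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

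In the absence of underflow and overflow, the largest range of exponents on which the naive power algorithm has relative error at most $(n-1)u$ has order $1/u$, whereas the bound had been proved up to about $1/\sqrt u$. For $p\ge24$, that range contains every $n\le0.861/u$ and ends before $21/u$. For $2\le n\le1/(2u)$, the bound is asymptotically attained exactly when $\log n=o(p)$. The optimality of the constant $s_0$ is established only under a hypothesis on the digits of $2^{1/q}$, and an unconditional proof remains open.

\end{document}
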